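\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{An elementary proof of the deterministic equivalents for ridge regression with a variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Assumption}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
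\newcommand{\one}{\mathbf{1}}

\begin{document}

\maketitle

\begin{abstract}
Bigot, Dabo and Male obtained deterministic equivalents of the training and predictive risks of ridge regression when the matrix of predictors has a variance profile. We give a short and self-contained proof of their theorem. It rests on one observation: at a ridge parameter $\lambda>0$, the Dyson equation reads $F(t)=\lambda^{-1}\one$ for a quadratic map $F$ that never decreases $\ell^1$ distances, whatever the variance profile. The distance from the diagonal of the resolvent to its deterministic equivalent is therefore at most the amount by which this diagonal fails to solve the equation, and that amount is bounded by computing one variance. No contraction estimate, normal family argument or higher moment inequality for quadratic forms is needed. The proof also gives an explicit error bound in finite dimension, and it does not require the variance profile of the training data to be bounded.
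\end{abstract}

\section{Introduction}

When the number $p$ of predictors is comparable to the number $n$ of observations, the risk of ridge regression is close to a deterministic quantity that random matrix theory (RMT) can compute. Bigot, Dabo and Male \cite{BDM} proved a theorem of this kind for observations that are independent but have different variances. The aim of the present paper is to prove their theorem by a simpler argument.

The training data follow the linear model
\[
Y_n=X_n\beta_\ast+\varepsilon_n ,
\]
where $X_n=(X_{ij})\in\RR^{n\times p}$ has independent centered entries. The matrix $\Gamma_n=(\gamma_{ij}^2)$ of their variances is the \emph{variance profile}. All limits are taken as $n\to\infty$ with $p/n\to c\in(0,\infty)$, and we set $N=n+p$. For $\lambda>0$, the ridge estimator is $\hat\theta_\lambda=(X_n^\top X_n+n\lambda I_p)^{-1}X_n^\top Y_n$. Given a test observation $\tilde y=\tilde x^\top\beta_\ast+\tilde\varepsilon$, its predictive and training risks are
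\[
\hat r_\lambda^{test}(X_n)=\EE\big[(\tilde y-\tilde x^\top\hat\theta_\lambda)^2\,\big|\,X_n\big]
\quad\text{and}\quad
\hat r_\lambda^{train}(X_n)=\frac1n\EE\big[\|Y_n-X_n\hat\theta_\lambda\|^2\,\big|\,X_n\big].
\]
We work under three assumptions.

\begin{hypothesis}\label{hyp:beta}
The variables $X_n,\beta_\ast,\varepsilon_n,\tilde x,\tilde\varepsilon$ are independent and centered, with $\EE[\beta_\ast\beta_\ast^\top]=\frac{\alpha^2}{p}I_p$, $\EE[\varepsilon_n\varepsilon_n^\top]=\sigma^2I_n$ and $\EE[\tilde\varepsilon^2]=\sigma^2$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:X}
The entries of $X_n$ have finite fourth moments, and
\begin{equation}\label{eq:rho}
\rho_n:=\Big(\frac{1}{n^2N}\sum_{i=1}^n\sum_{j=1}^p\EE[X_{ij}^4]\Big)^{1/2}\longrightarrow0 .
\end{equation}
\end{hypothesis}

\begin{hypothesis}\label{hyp:test}
The matrix $\widetilde S_p=\EE[\tilde x\tilde x^\top]$ is diagonal, and its entries are bounded by a constant $\gamma_{\max}^2$.
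\end{hypothesis}

This setting contains that of \cite{BDM}. There, $X_{ij}=\gamma_{ij}Z_{ij}$ with $|\gamma_{ij}|\le\gamma_{\max}$, and the $Z_{ij}$ are independent copies of a standardized variable $Z$ with a finite moment of order $4+\delta$. Assumption~\ref{hyp:X} then holds because $\rho_n^2\le\gamma_{\max}^4\EE[Z^4]/n$.

\subsection{Main contributions}

Our Theorems~\ref{thm:RMT} and~\ref{thm:risk} contain Theorems~3.1 and~3.2 of \cite{BDM}, which give the deterministic equivalents of the diagonal of the resolvent and of the two risks.

The proof in \cite{BDM} follows the method of Hachem, Loubaton and Najim \cite{HLN}. The resolvent at a complex point $z$ is compared with an auxiliary random matrix, which is compared in turn with the deterministic equivalent. Both comparisons rest on moment estimates of order $2+\delta/2$ imported from \cite[Section~6]{HLN}. The second one is available only when $\Im(z)$ is large. A normal family argument is then needed to reach $z=-\lambda$, and Cauchy's formula to reach the derivative.

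We work at $z=-\lambda$ from the start. Let $q\in\RR^N$ list the diagonal entries of the resolvents of $\frac1nX_nX_n^\top$ and $\frac1nX_n^\top X_n$ at that point. Its deterministic equivalent $t$ solves $F(t)=\lambda^{-1}\one$, where $\one$ is the vector of ones, $F(u)_a=u_a(1+(Vu)_a)$, and $V$ is a symmetric matrix of variances. The core of the proof is the pair of inequalities
\begin{equation}\label{eq:core}
\|q-t\|_1\le\|F(q)-\lambda^{-1}\one\|_1
\qquad\text{and}\qquad
\EE\|F(q)-\lambda^{-1}\one\|_1\le\frac{4N\rho_n}{\lambda^2}.
\end{equation}
The second is a standard leave-one-out computation. The first is the source of the simplification. It is proved in a few lines by looking at signs, and it holds with constant one for every $\lambda>0$ and every variance profile. Working in $\ell^1$ has three consequences.
\begin{itemize}
\item[(a)] The auxiliary matrix, the restriction to a large spectral parameter and the continuation back to $-\lambda$ all disappear. So does the bound on the variance profile, which determined how large the spectral parameter had to be.
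\item[(b)] Deleting a row of $X_n$ moves the diagonal of the $p\times p$ resolvent by at most $1/\lambda$ in $\ell^1$. This fact is already needed for \eqref{eq:core}, and it gives almost sure convergence with no further moment estimate.
\item[(c)] The same two inequalities give the existence and uniqueness of the deterministic equivalent, so no result of RMT has to be quoted.
\end{itemize}
To pass from \eqref{eq:core} to the risks, we use only McDiarmid's inequality and a difference quotient.

\subsection{Organisation of the paper}

Section~\ref{sec:related} discusses earlier work and recalls the Dyson equation. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} comments on the scope of the method. The Appendix contains the complete proofs.

\section{Related works}\label{sec:related}

\subsection{Ridge regression and random matrices}

For identically distributed observations, the limiting risk under random effects was computed by Dobriban and Wager \cite{DW}. The ridgeless limit is studied in \cite{HMRT}, and non-asymptotic equivalents are given in \cite{CM}. Expressing the risk through a resolvent and its derivative is standard in this literature, and our Lemma~\ref{lem:risk} is the version of this step found in \cite{BDM}.

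\subsection{Regression with non-identically distributed predictors}

Besides \cite{BDM}, Bao, Han and Xu \cite{BHX} describe the distribution of the ridge estimator for Gaussian predictors with a variance profile, by means of approximate message passing. Huang, Ye, Laha and Austern \cite{HYLA} treat Gaussian predictors and a vanishing ridge parameter, by extending the local law of \cite{AltEK}. Louart \cite{Lou} allows dependent coordinates within each observation and obtains rates of convergence. He combines leave-one-out identities with a stability analysis for complex matrix-valued spectral parameters, and reaches the ridge risk by Cauchy's formula. These works address questions that we do not consider, and their proofs are much longer.

\subsection{Variance profiles and the Dyson equation}

Let $\widehat\Sigma_n=\frac1nX_n^\top X_n$ and $\widetilde\Sigma_n=\frac1nX_nX_n^\top$. Write $\RR^+=[0,\infty)$ and, for $z\in\CC\setminus\RR^+$,
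\[
Q_p(z)=(\widehat\Sigma_n-zI_p)^{-1},\qquad \widetilde Q_n(z)=(\widetilde\Sigma_n-zI_n)^{-1}.
\]
The deterministic equivalents of these resolvents go back to Girko \cite{Gir}. They are defined by the following statement, which is the centered case of \cite[Theorem~2.4]{HLN}. We prove it again in Section~\ref{app:exist}.

\begin{proposition}\label{prop:T}
For every variance profile $\Gamma_n$, the Dyson equation
\begin{equation}\label{eq:Dyson}
\widetilde T_n^{(i)}(z)\Big(1+\frac1n\sum_{j=1}^p\gamma_{ij}^2T_p^{(j)}(z)\Big)=-\frac1z,
\qquad
T_p^{(j)}(z)\Big(1+\frac1n\sum_{i=1}^n\gamma_{ij}^2\widetilde T_n^{(i)}(z)\Big)=-\frac1z,
\end{equation}
where $1\le i\le n$, $1\le j\le p$ and $z\in\CC\setminus\RR^+$, has exactly one solution of the form
\[
\widetilde T_n^{(i)}(z)=\int\frac{\mu_i(dx)}{x-z},\qquad T_p^{(j)}(z)=\int\frac{\mu_{n+j}(dx)}{x-z},
\]
with $\mu_1,\dots,\mu_N$ probability measures on $\RR^+$.
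\end{proposition}

We write $\widetilde T_n(z)$ and $T_p(z)$ for the diagonal matrices with these entries. The stability of \eqref{eq:Dyson} close to the spectrum is analyzed in \cite{AjEK,AltEK}. The closest estimate to ours that we know is due to Landa and Kluger \cite[Lemma~20]{LK}, who also use the real form of the equation. Their bound is in the supremum norm, and its constant involves the largest and smallest coordinates of the approximate solution.

For negative $z$, systems of the same form describe the equilibria of the Choo--Siow matching model, whose uniqueness is proved in \cite{DLMS} by convexity, and of mean-field monomer-dimer models \cite{AM}. Testing an equation against the sign of a difference is a classical device in the $L^1$ theory of nonlinear equations, see e.g.\ \cite{BS}. Lemma~\ref{lem:expand} may thus be known in one of these fields, but we have not seen it applied to resolvents.

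Our other ingredients are not new. Leave-one-out identities underlie \cite{Gir,HLN}. Concentration through low-rank perturbations and martingales is mentioned in \cite[Remark~2.8]{HLN}, and we use it in the manner of \cite{GL}. The idea of obtaining the solution of a Dyson equation as the limit of larger and larger block matrices comes from free probability \cite{Shl,BBH}.

\section{Main results}\label{sec:main}

\subsection{Stability of the Dyson equation}\label{sec:stab}

In this subsection $n$ and $p$ are fixed, and $X_n$ is any matrix whose entries are independent and centered with finite fourth moments. The number $\rho_n$ is still defined by \eqref{eq:rho}. To treat rows and columns together, we introduce the symmetric $N\times N$ matrices
\[
M=\begin{pmatrix}\widetilde\Sigma_n&0\\0&\widehat\Sigma_n\end{pmatrix},
\qquad
V=\frac1n\begin{pmatrix}0&\Gamma_n\\\Gamma_n^\top&0\end{pmatrix}.
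\]
For $\lambda>0$, let $f_\lambda(x)=1/(x+\lambda)$. For $1\le a\le N$ and $u\in\RR^N$, set
\[
q_a(\lambda)=f_\lambda(M)_{aa},\qquad t_a(\lambda)=\int f_\lambda\,d\mu_a,\qquad F(u)_a=u_a\big(1+(Vu)_a\big).
\]
The vectors $q(\lambda)$ and $t(\lambda)$ have their coordinates in $(0,1/\lambda]$, and at $z=-\lambda$ Equation~\eqref{eq:Dyson} becomes
\begin{equation}\label{eq:Ft}
F(t(\lambda))=\lambda^{-1}\one .
\end{equation}
The first lemma uses only that $V$ is symmetric with nonnegative entries.

\begin{lemma}\label{lem:expand}
For all $u,v\in[0,\infty)^N$, one has $\|u-v\|_1\le\|F(u)-F(v)\|_1$.
\end{lemma}

The second lemma says that $q(\lambda)$ nearly solves \eqref{eq:Ft}.

\begin{lemma}\label{lem:residual}
For every $\lambda>0$, one has $\EE\|F(q(\lambda))-\lambda^{-1}\one\|_1\le4N\rho_n/\lambda^2$.
\end{lemma}

Together they give an error bound in finite dimension.

\begin{proposition}\label{prop:bound}
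For all $\lambda>0$ and $\eta>0$,
\[
\frac1N\EE\|q(\lambda)-t(\lambda)\|_1\le\frac{4\rho_n}{\lambda^2}
\qquad\text{and}\qquad
\PP\Big(\frac1N\|q(\lambda)-t(\lambda)\|_1\ge\frac{4\rho_n}{\lambda^2}+\eta\Big)\le2e^{-N\lambda^2\eta^2/8}.
\]
\end{proposition}

\subsection{Deterministic equivalents of the resolvent and of its derivative}

Let $\Delta[A]$ denote the diagonal part of a square matrix $A$, and let a prime denote the derivative in $z$. We use the notion of equivalence of \cite{BDM}.

\begin{definition}
For two sequences of random diagonal matrices of size $m\in\{n,p\}$, we write $A_m\sim B_m$ if $\frac1m\Tr[(A_m-B_m)U_m]\to0$ almost surely whenever the $U_m$ are deterministic matrices with uniformly bounded diagonal entries.
\end{definition}

Let $C_0$ be the space of continuous functions $f:\RR^+\to\CC$ that vanish at infinity, with the supremum norm. For $f\in C_0$, we measure the error by
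\[
e_n(f)=\frac1N\sum_{a=1}^N\Big|f(M)_{aa}-\int f\,d\mu_a\Big| .
\]
Thus Proposition~\ref{prop:bound} is a bound on $e_n(f_\lambda)$.

\begin{theorem}\label{thm:RMT}
Under Assumption~\ref{hyp:X}, $e_n(f)\to0$ almost surely for every $f\in C_0$. In particular, for every $z\in\CC\setminus\RR^+$,
\[
\Delta[Q_p(z)]\sim T_p(z),\quad
\Delta[Q_p'(z)]\sim T_p'(z),\quad
\Delta[\widetilde Q_n(z)]\sim\widetilde T_n(z),\quad
\Delta[\widetilde Q_n'(z)]\sim\widetilde T_n'(z).
\]
\end{theorem}

It would not be enough to assume that $\rho_n$ is bounded. Indeed, let $p=n$ and $X_n=\sqrt n\,\diag(\pm1,\dots,\pm1)$ with independent uniform signs. Then $\rho_n^2=1/2$, while $q_a(1)=1/2$ and $t_a(1)=(\sqrt5-1)/2$ for every $a$.

\subsection{Deterministic equivalents of the two risks}

Both risks are linear in the diagonals of the resolvents and of their derivatives.

\begin{lemma}\label{lem:risk}
Under Assumption~\ref{hyp:beta}, for every $\lambda>0$,
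\begin{align*}
\hat r_\lambda^{test}(X_n)&=\sigma^2+\frac{\sigma^2}{n}\Tr[\widetilde S_pQ_p(-\lambda)]+\lambda\Big(\frac{\lambda\alpha^2}{p}-\frac{\sigma^2}{n}\Big)\Tr[\widetilde S_pQ_p'(-\lambda)],\\
\hat r_\lambda^{train}(X_n)&=\frac{\lambda^2\alpha^2}{p}\Tr\big[\widetilde Q_n(-\lambda)-\lambda\widetilde Q_n'(-\lambda)\big]+\frac{\lambda^2\sigma^2}{n}\Tr[\widetilde Q_n'(-\lambda)].
\end{align*}
\end{lemma}

The factor $\lambda$ inside the first trace of the training risk is omitted in \cite[Lemma~3.1]{BDM}, but it appears correctly in their main theorem, which we now state under our assumptions.

\begin{theorem}\label{thm:risk}
Let Assumptions~\ref{hyp:beta} to~\ref{hyp:test} hold. For $\lambda>0$, define
\begin{align*}
r_\lambda^{test}&=\sigma^2+\frac{\sigma^2}{n}\Tr[\widetilde S_pT_p(-\lambda)]+\lambda\Big(\frac{\lambda\alpha^2}{p}-\frac{\sigma^2}{n}\Big)\Tr[\widetilde S_pT_p'(-\lambda)],\\
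r_\lambda^{train}&=\frac{\lambda^2\alpha^2}{p}\Tr\big[\widetilde T_n(-\lambda)-\lambda\widetilde T_n'(-\lambda)\big]+\frac{\lambda^2\sigma^2}{n}\Tr[\widetilde T_n'(-\lambda)].
\end{align*}
Then $\hat r_\lambda^{test}(X_n)-r_\lambda^{test}\to0$ and $\hat r_\lambda^{train}(X_n)-r_\lambda^{train}\to0$ almost surely.
\end{theorem}

\section{Conclusion}\label{sec:conc}

At a positive ridge parameter, the Dyson equation is stable in $\ell^1$ with constant one. This reduces the theorem of \cite{BDM} to a variance computation, and extends it to all centered designs with independent entries whose average fourth moment is $o(n)$. The method relies on independence along both rows and columns, which is what allows the equation to be closed on the two diagonals. It gives no control of the smallest nonzero eigenvalue of $\widehat\Sigma_n$, and we have not revisited the separate results of \cite{BDM} on the limit $\lambda\to0$.

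\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

When $\lambda>0$ is fixed, we abbreviate
\[
W=X_n/\sqrt n,\qquad Q=(W^\top W+\lambda I_p)^{-1},\qquad \widetilde Q=(WW^\top+\lambda I_n)^{-1},
\]
and we write $q,t$ for $q(\lambda),t(\lambda)$. Then $Q_p'(-\lambda)=Q^2$ and $\widetilde Q_n'(-\lambda)=\widetilde Q^2$. Since $WQ=\widetilde QW$, we also have
\begin{equation}\label{eq:push}
\lambda\widetilde Q=I_n-WQW^\top .
\end{equation}

\subsection{Proofs of Lemma~\ref{lem:expand} and Lemma~\ref{lem:risk}}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Let $\xi_a=1$ if $u_a\ge v_a$, and $\xi_a=-1$ otherwise. By the symmetry of $V$,
\[
\|F(u)-F(v)\|_1\ge\sum_a\xi_a\big(F(u)_a-F(v)_a\big)
=\|u-v\|_1+\frac12\sum_{a,b}V_{ab}(\xi_a+\xi_b)(u_au_b-v_av_b).
\]
Every term of the last sum is nonnegative. Indeed, it vanishes if $\xi_a\ne\xi_b$. If $\xi_a=\xi_b=1$ then $u_au_b\ge v_av_b$, and if $\xi_a=\xi_b=-1$ then $u_au_b\le v_av_b$.
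\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Let $d=\beta_\ast-\hat\theta_\lambda=\lambda Q\beta_\ast-\frac1nQX_n^\top\varepsilon_n$. The test error is $\tilde\varepsilon+\tilde x^\top d$, so the predictive risk equals $\sigma^2+\Tr\big[\widetilde S_p\,\EE[dd^\top|X_n]\big]$, where
\[
\EE[dd^\top|X_n]=\frac{\lambda^2\alpha^2}{p}Q^2+\frac{\sigma^2}{n}Q\widehat\Sigma_nQ .
\]
By \eqref{eq:push}, $Y_n-X_n\hat\theta_\lambda=\lambda\widetilde QY_n$, so the training risk equals $\frac{\lambda^2}{n}\Tr\big[\widetilde Q^2\,\EE[Y_nY_n^\top|X_n]\big]$, where
\[
\frac1n\EE[Y_nY_n^\top|X_n]=\frac{\alpha^2}{p}\widetilde\Sigma_n+\frac{\sigma^2}{n}I_n .
\]
It remains to substitute $Q\widehat\Sigma_nQ=Q-\lambda Q^2$ and $\widetilde Q^2\widetilde\Sigma_n=\widetilde Q-\lambda\widetilde Q^2$.
\end{proof}

\subsection{Derivation of the error bound for the diagonal of the resolvent}

Let $w^\top$ be the $i$-th row of $W$, and let $B=(W^\top W-ww^\top+\lambda I_p)^{-1}$. The matrix $B$ depends only on the other rows, and $0\preceq B\preceq\lambda^{-1}I_p$. The Sherman--Morrison formula reads
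\[
B-Q=\frac{Bww^\top B}{1+w^\top Bw}.
\]
This matrix has rank at most one and lies between $0$ and $B$. Its diagonal entries are thus nonnegative, and its trace is at most $1/\lambda$. The formula also gives $1-w^\top Qw=1/(1+w^\top Bw)$, and the left-hand side is $\lambda\widetilde Q_{ii}$ by \eqref{eq:push}. We have shown that
\begin{equation}\label{eq:loo}
\sum_{j=1}^p|B_{jj}-Q_{jj}|\le\frac1\lambda
\qquad\text{and}\qquad
\widetilde Q_{ii}\,(1+w^\top Bw)=\frac1\lambda .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Fix $i\le n$, with $w$ and $B$ as above. Put $s_j=\EE[w_j^2]=\gamma_{ij}^2/n$, $m_j=\EE[w_j^4]$ and $\omega_i=(\sum_jm_j)^{1/2}$, so that $s_j^2\le m_j\le\omega_i^2$. Since $F(q)_i=\widetilde Q_{ii}(1+\sum_js_jQ_{jj})$ and $\widetilde Q_{ii}\le1/\lambda$, the two parts of \eqref{eq:loo} give
\[
\Big|F(q)_i-\frac1\lambda\Big|
=\widetilde Q_{ii}\Big|w^\top Bw-\sum_js_jQ_{jj}\Big|
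\le\frac{|\zeta|}{\lambda}+\frac{\omega_i}{\lambda^2},
\]
where
\[
\zeta=w^\top Bw-\sum_js_jB_{jj}=\sum_jB_{jj}(w_j^2-s_j)+2\sum_{j<k}B_{jk}w_jw_k .
\]
Given $B$, the terms on the right are centered and uncorrelated. Using $2s_js_k\le m_j+m_k$, we get
\[
\EE[\zeta^2|B]=\sum_jB_{jj}^2(m_j-s_j^2)+2\sum_{j\ne k}B_{jk}^2s_js_k
\le\sum_{j,k}B_{jk}^2(m_j+m_k)=2\sum_jm_j(B^2)_{jj}\le\frac{2\omega_i^2}{\lambda^2}.
\]
Hence $\EE|F(q)_i-\lambda^{-1}|\le(1+\sqrt2)\,\omega_i/\lambda^2$.

Replacing $W$ by $W^\top$ gives the same bound for the coordinate $n+j$, with $\omega_{n+j}^2=\sum_i\EE[W_{ij}^4]$. Finally $\sum_a\omega_a^2=2N\rho_n^2$, so $\sum_a\omega_a\le\sqrt2\,N\rho_n$ by the Cauchy--Schwarz inequality. The lemma follows since $(1+\sqrt2)\sqrt2<4$.
\end{proof}

We now use McDiarmid's inequality \cite{McD}. It states that if $\Phi$ is a function of $m$ independent random vectors, and if changing any one of them changes $\Phi$ by at most $b$, then $\PP(\Phi-\EE\Phi\ge x)\le\exp(-2x^2/(mb^2))$ for all $x>0$.

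\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Lemma~\ref{lem:expand} and \eqref{eq:Ft} give $\|q-t\|_1\le\|F(q)-\lambda^{-1}\one\|_1$, so the first claim follows from Lemma~\ref{lem:residual}.

For the second, write $\|q-t\|_1=\Phi+\widetilde\Phi$ with $\Phi=\sum_j|Q_{jj}-t_{n+j}|$ and $\widetilde\Phi=\sum_i|\widetilde Q_{ii}-t_i|$. Two matrices $W$ that differ only in row $i$ have the same $B$, so by \eqref{eq:loo} their values of $\Phi$ differ by at most $2/\lambda$. Likewise, changing one column changes $\widetilde\Phi$ by at most $2/\lambda$. Apply McDiarmid's inequality to $\Phi$ and to $\widetilde\Phi$, with $m\le N$, $b=2/\lambda$ and $x=N\eta/2$, and add the two probabilities.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:RMT}]
Let $\mathcal A$ be the set of $f\in C_0$ such that $e_n(f)\to0$ almost surely. Since $e_n$ is a seminorm with $e_n(f)\le2\|f\|_\infty$, the set $\mathcal A$ is a closed linear subspace of $C_0$. It contains every $f_\lambda$, by Proposition~\ref{prop:bound} and the Borel--Cantelli lemma. It then contains $f_\lambda^2$, which is the uniform limit of $(f_\lambda-f_{\lambda+h})/h=f_\lambda f_{\lambda+h}$ as $h\downarrow0$. These two cases are all that Theorem~\ref{thm:risk} requires.

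In the same way, $f_1f_{1+h}\cdots f_{1+(k-1)h}$ is a linear combination of its factors by partial fractions, and it tends uniformly to $f_1^k$. So $\mathcal A$ contains every polynomial in $f_1$ without constant term. Any $f\in C_0$ equals $g\circ f_1$ for a continuous function $g$ on $[0,1]$ with $g(0)=0$, so the Weierstrass approximation theorem gives $\mathcal A=C_0$.

Finally, let $f(x)=(x-z)^{-1}$. If the diagonal entries of $U_p$ are bounded by $K$, then
\[
\Big|\frac1p\Tr\big[(\Delta[Q_p(z)]-T_p(z))U_p\big]\Big|\le\frac{KN}{p}\,e_n(f)\longrightarrow0\quad\text{almost surely}.
\]
The same bound holds for $\widetilde Q_n$ with $n$ in place of $p$, and for the derivatives with $f^2$ in place of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Subtract the formulas of the theorem from those of Lemma~\ref{lem:risk}. Since $\widetilde S_p$ is diagonal,
\begin{align*}
|\hat r_\lambda^{test}(X_n)-r_\lambda^{test}|&\le\gamma_{\max}^2N\Big[\frac{\sigma^2}{n}\,e_n(f_\lambda)+\Big(\frac{\lambda^2\alpha^2}{p}+\frac{\lambda\sigma^2}{n}\Big)e_n(f_\lambda^2)\Big],\\
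|\hat r_\lambda^{train}(X_n)-r_\lambda^{train}|&\le\lambda^2N\Big[\frac{\alpha^2}{p}\,e_n(f_\lambda)+\Big(\frac{\lambda\alpha^2}{p}+\frac{\sigma^2}{n}\Big)e_n(f_\lambda^2)\Big].
\end{align*}
The ratios $N/n$ and $N/p$ are bounded, so both right-hand sides tend to zero almost surely.
\end{proof}

\subsection{Existence and uniqueness for the Dyson equation}\label{app:exist}

Lemmas~\ref{lem:expand} and~\ref{lem:residual} make no reference to the solution of \eqref{eq:Dyson}, so we may use them to construct it. Here $n$, $p$ and $\Gamma_n$ are fixed.

\begin{proof}[Proof of Proposition~\ref{prop:T}]
Two solutions of the stated form agree on the negative axis by Lemma~\ref{lem:expand}, and hence everywhere since they are analytic.

For existence, replace each entry $X_{ij}$ by a $k\times k$ block of variables $\pm\gamma_{ij}$, all signs being independent and uniform. Let $V^{[k]}$, $F^{[k]}$ and $q^{[k]}(\lambda)\in\RR^{kN}$ be the objects of Section~\ref{sec:stab} for this $kn\times kp$ matrix. Its parameter \eqref{eq:rho} is $O(k^{-1/2})$. Let $\bar q^{[k]}(\lambda)\in\RR^N$ list the averages of $q^{[k]}(\lambda)$ over its $N$ blocks of length $k$. On block $a$, the vector $V^{[k]}q^{[k]}$ is constant and equal to $(V\bar q^{[k]})_a$. The block averages of $F^{[k]}(q^{[k]})$ therefore form the vector $F(\bar q^{[k]})$, and Lemma~\ref{lem:residual} gives
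\[
\EE\big\|F(\bar q^{[k]}(\lambda))-\lambda^{-1}\one\big\|_1\le\frac1k\,\EE\big\|F^{[k]}(q^{[k]}(\lambda))-\lambda^{-1}\one\big\|_1=O(k^{-1/2}).
\]
This is summable when $k$ runs through the powers of two. We may thus fix an outcome for which $F(\bar q^{[k]}(\lambda))\to\lambda^{-1}\one$ along that sequence, for every rational $\lambda>0$.

By the spectral theorem, $\bar q_a^{[k]}(\lambda)=\int f_\lambda\,d\mu_a^{[k]}$ for probability measures $\mu_a^{[k]}$ on $\RR^+$. By Helly's selection theorem, along a subsequence each $\mu_a^{[k]}$ converges, against all functions of $C_0$, to a measure $\mu_a$ of mass at most one. Then $t_a(\lambda)=\int f_\lambda\,d\mu_a$ satisfies \eqref{eq:Ft} for rational $\lambda>0$. In other words, the functions $z\mapsto\int(x-z)^{-1}\mu_a(dx)$ satisfy \eqref{eq:Dyson} at every negative rational $z$, and hence on $\CC\setminus\RR^+$ since they are analytic. Finally,
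\[
\mu_a(\RR^+)=\lim_{\lambda\to\infty}\lambda t_a(\lambda)=\lim_{\lambda\to\infty}\frac{1}{1+(Vt(\lambda))_a}=1.\qedhere
\]
\end{proof}

\begin{thebibliography}{HMRT22}

\bibitem[AEK17]{AltEK}
J.~Alt, L.~Erd\H{o}s, and T.~Kr\"uger.
Local law for random Gram matrices.
\emph{Electron. J. Probab.}, 22(25):1--41, 2017.

\bibitem[AEK19]{AjEK}
O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger.
Quadratic vector equations on complex upper half-plane.
\emph{Mem. Amer. Math. Soc.}, 261(1261), 2019.

\bibitem[AM17]{AM}
D.~Alberici and E.~Mingione.
Two populations mean-field monomer-dimer model.
arXiv:1706.07356, 2017.

\bibitem[BBvH23]{BBH}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel.
Matrix concentration inequalities and free probability.
\emph{Invent. Math.}, 234:419--487, 2023.

\bibitem[BDM24]{BDM}
J.~Bigot, I.-M. Dabo, and C.~Male.
High-dimensional analysis of ridge regression for non-identically distributed data with a variance profile.
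arXiv:2403.20200, 2024. Statement numbers refer to the version dated January 23, 2025.

\bibitem[BHX23]{BHX}
Z.~Bao, Q.~Han, and X.~Xu.
A leave-one-out approach to approximate message passing.
arXiv:2312.05911, 2023.

\bibitem[BS73]{BS}
H.~Brezis and W.~A. Strauss.
Semi-linear second-order elliptic equations in $L^1$.
\emph{J. Math. Soc. Japan}, 25:565--590, 1973.

\bibitem[CM24]{CM}
C.~Cheng and A.~Montanari.
Dimension free ridge regression.
\emph{Ann. Statist.}, 52(6):2879--2912, 2024.

\bibitem[DLMS13]{DLMS}
C.~Decker, E.~H. Lieb, R.~J. McCann, and B.~K. Stephens.
Unique equilibria and substitution effects in a stochastic model of the marriage market.
\emph{J. Econom. Theory}, 148(2):778--792, 2013.

\bibitem[DW18]{DW}
E.~Dobriban and S.~Wager.
High-dimensional asymptotics of prediction: ridge regression and classification.
\emph{Ann. Statist.}, 46(1):247--279, 2018.

\bibitem[Gir01]{Gir}
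V.~L. Girko.
\emph{Theory of Stochastic Canonical Equations, Vol.~I}.
Kluwer, 2001.

\bibitem[GL09]{GL}
A.~Guntuboyina and H.~Leeb.
Concentration of the spectral measure of large Wishart matrices with dependent entries.
\emph{Electron. Commun. Probab.}, 14:334--342, 2009.

\bibitem[HLN07]{HLN}
W.~Hachem, P.~Loubaton, and J.~Najim.
Deterministic equivalents for certain functionals of large random matrices.
\emph{Ann. Appl. Probab.}, 17(3):875--930, 2007.

\bibitem[HMRT22]{HMRT}
T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani.
Surprises in high-dimensional ridgeless least squares interpolation.
\emph{Ann. Statist.}, 50(2):949--986, 2022.

\bibitem[HYLA26]{HYLA}
K.~H. Huang, H.~Ye, S.~Laha, and M.~Austern.
The zero pattern of a design matrix drives multiple descent in over-parameterized regression.
arXiv:2607.24041, 2026.

\bibitem[LK23]{LK}
B.~Landa and Y.~Kluger.
The Dyson equalizer: adaptive noise stabilization for low-rank signal detection and recovery.
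arXiv:2306.11263, 2023.

\bibitem[Lou]{Lou}
C.~Louart.
Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control.
arXiv:2109.02644, revised version.

\bibitem[McD89]{McD}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Shl96]{Shl}
D.~Shlyakhtenko.
Random Gaussian band matrices and freeness with amalgamation.
\emph{Int. Math. Res. Not.}, 1996(20):1013--1025, 1996.

\end{thebibliography}

\end{document}
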